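\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\texttt{Cov}}
\newcommand{\Reg}{\texttt{Reg}}

\title{A Short Proof of the Equivalence between\\ Swap Regret and Multivalid Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{rkr} relate online conformal prediction to no-regret learning through an
equivalence: when the empirical score distributions are smooth, a sequence of thresholds
has low swap regret for the pinball loss if and only if it has threshold-calibrated
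coverage, and likewise within groups. We prove both directions in about a page, from a
single expansion of the loss around the threshold that was played. The argument never
locates a quantile or a best threshold in hindsight, needs no quadratic growth lemma, and
uses only one half of the smoothness assumption in each direction. The bounds as
originally printed need three corrections, and we show by example that each is necessary.
Apart from these corrections, our bounds are at least as strong as the original ones.
\end{abstract}

\section{Introduction}

An online conformal predictor chooses, in each round $t$, a threshold $\hat\tau_t$ and
outputs all labels whose non-conformity score is at most $\hat\tau_t$. It \emph{covers} if
the score $\tau_t$ of the true label satisfies $\tau_t\le\hat\tau_t$, and it aims to cover
in a fraction $q$ of the rounds. Coverage is \emph{threshold calibrated} if this rate is
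met separately for each value of the threshold, and \emph{multivalid} if it is met for
each value within each of a collection of groups \citep{gupta,bastani}.

The natural loss for this task is the pinball loss, whose expectation is minimized at a
$q$-quantile. Low external regret for this loss does not imply coverage against an
adversary. The main theorem of \citet{rkr} is that \emph{swap} regret is the right notion.
Suppose that, among the rounds sharing a predicted threshold, every interval of length
$1/r$ holds a fraction between $\alpha$ and $\rho$ of the scores. Then low swap regret is
equivalent to threshold-calibrated coverage, and low group conditional swap regret is
equivalent to multivalid coverage.\footnote{The equivalence is stated as the last four
theorems of their Section 3. We refer throughout to the arXiv text of February 2025. Their
results on i.i.d.\ data and on follow the regularized leader are separate, and are not our
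subject.}

Their proof compares three points: the played threshold, the best threshold on the
prediction grid, and the empirical quantile. A quadratic growth lemma, proved by sorting
the scores into three classes, turns regret into a distance between the first two points.
Convexity places the second near the third. Smoothness then turns distance into
probability mass, and the atom at the quantile is estimated separately. The converse takes
another three-class computation. Yet quantiles and distances appear in neither the
hypotheses nor the conclusions. This raises two questions:
\begin{enumerate}
\item Can regret and coverage be compared directly?
\item Which part of the smoothness assumption does each implication need?
\end{enumerate}

\subsection{Our Results}

\paragraph{A Direct Proof}
Slide a played threshold in the direction that corrects its coverage. The average loss
falls at a rate equal to the initial coverage error minus the mass of the scores passed so
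far (Lemma~\ref{lem:swap}). If mass accumulates slowly, a large coverage error makes a
swap profitable, and we need to test only one swap, whose length is determined by the
regret bound (Theorem~\ref{thm:forward}). If mass accumulates quickly, a small coverage
error is soon used up, and no swap gains much (Theorem~\ref{thm:converse}). The first
implication thus uses only $\rho$, and the second only $\alpha$. Atoms need no separate
treatment, and the same lines cover the marginal case, binary groups and real-valued
groups.

\paragraph{The Bounds}
Let $T_{G,v}$ be the number of rounds in group $G$ with prediction $v$. \citet{rkr} state
that swap regret $\gamma$ gives, on these rounds, coverage error at most
\begin{equation}\label{eq:A}
\frac\rho2+\frac{\rho r}{n}+\sqrt{\frac{2\gamma}{T_{G,v}\,\alpha r}},\tag{A}
\end{equation}
where $1/n$ is the grid spacing, and that coverage error $\gamma$ gives swap regret at most
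\begin{equation}\label{eq:B}
\frac{T\gamma^2\rho}{\alpha^2r}.\tag{B}
\end{equation}
Our respective bounds are
\[
\max\Big\{\rho,\ \frac\rho2+\frac{\rho r}{n}\Big\}+\sqrt{\frac{2\rho r\gamma}{T_{G,v}}}
\qquad\text{and}\qquad
\frac{T\gamma\max\{\gamma,\alpha\}}{\alpha r}.
\]
The first implies \eqref{eq:A} when $n\le2r$ and $\alpha\rho r^2\le1$. The second implies
\eqref{eq:B} when $\gamma\ge\alpha^2/\rho$. No proof can remove these conditions:
Section~\ref{sec:examples} shows that the printed statements become false if any one of the
three is dropped. Our own bounds need none of them.

\subsection{Additional Related Work}

The model for results of this kind is the link between mean calibration and swap regret
for the squared loss \citep{fv98,fv99}. The expansion we use is classical in quantile
regression, where it is known as Knight's identity \citep{knight,koenker}. We include its
short proof. The growth lemma that we avoid belongs to a family of inequalities studied by
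\citet{steinwart} and used in online conformal prediction by \citet{gibbs}.

The closest earlier argument is Lemma 3.1 of \citet{jung}. It shows that if the score
distribution function is $K$-Lipschitz, then shifting a predictor with coverage error $e$
until its coverage is exact lowers the pinball loss by at least $e^2/(2K)$. The idea that
an upper bound on mass suffices for this direction, and the shape of our square-root term,
are already there. \citet{garg} derive multivalidity from contextual swap regret under a
Lipschitz assumption, and \citet[Proposition 11]{derr} prove an equivalence between
calibration and swap regret for properties with regular identification functions. The
Lipschitz arguments do not give the theorem considered here. An empirical distribution
function is never Lipschitz, a threshold with exact coverage need not exist, and if it
exists it need not be on the grid. Our contribution is to avoid all three difficulties by
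expanding at the played threshold and prescribing the length of the swap instead of its
destination.

\citet{hlss} show that in general quantile calibration error cannot be bounded in terms of
swap regret. \citet{hsw} dispense with smoothness by taking swap regret itself as the
measure of calibration, and \citet{ldo} obtain marginal coverage from regret for the
linearized loss.

\section{Definitions}

We work in the setting of \citet{rkr}. Fix $q\in(0,1)$ and the grid
$\cA_n=\{0,1/n,\dots,1\}$. The \emph{pinball loss} of a threshold $a\in\mathbb R$ on a score
$\tau$ is
\[
p_q(a,\tau)=(a-\tau)\big(\one[\tau\le a]-q\big).
\]

\begin{definition}[Transcript, Group]
A \emph{transcript} $\Pi_T=\{(x_t,\tau_t,\hat\tau_t)\}_{t=1}^T$ lists contexts $x_t$,
scores $\tau_t\in[0,1]$ and predictions $\hat\tau_t\in\cA_n$. A \emph{group} $G$ gives each
round a weight $G_t\in[0,1]$, which may depend on the history, the context and the
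prediction. Its size is $T_G=\sum_tG_t\le T$.
\end{definition}

\subsection{Coverage}

For $v\in\cA_n$ let $T_{G,v}=\sum_{t:\hat\tau_t=v}G_t$. We only consider pairs $(G,v)$ with
$T_{G,v}>0$. The empirical distribution $\cD_{G,v}$ places mass $G_t/T_{G,v}$ at $\tau_t$
for each round $t$ with $\hat\tau_t=v$.

\begin{definition}[Multivalid Coverage]
Let $\Cov(G,v)=\Pr_{\tau\sim\cD_{G,v}}[\tau\le v]$. A transcript has \emph{multivalid
coverage error} $\gamma$ for a collection of groups $\cG$ if $|\Cov(G,v)-q|\le\gamma$ for
all $G\in\cG$ and all $v$.
\end{definition}

\subsection{Regret}

\begin{definition}[Group Conditional Swap Regret]
For a rule $\phi:\cA_n\to\cA_n$, let
\[
\Reg(G,\phi)=\sum_{t=1}^TG_t\big(p_q(\hat\tau_t,\tau_t)-p_q(\phi(\hat\tau_t),\tau_t)\big).
\]
A transcript has \emph{group conditional swap regret} $\gamma\ge0$ for $\cG$ if
$\Reg(G,\phi)\le\gamma$ for all $G\in\cG$ and all $\phi$.
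\end{definition}

In the sign convention of \citet{rkr}, this is regret with respect to $-p_q$. Writing
$L_{G,v}(a)=\E_{\tau\sim\cD_{G,v}}[p_q(a,\tau)]$ and collecting rounds by their prediction,
\begin{equation}\label{eq:split}
\Reg(G,\phi)=\sum_vT_{G,v}\big(L_{G,v}(v)-L_{G,v}(\phi(v))\big).
\end{equation}
\emph{Threshold-calibrated coverage} and \emph{swap regret} are the special cases in which
$\cG$ consists of the single group $G_t\equiv1$.

\begin{definition}[Smoothness]
Let $\alpha,\rho>0$ and $r\ge1$. A distribution on $[0,1]$ is \emph{$(\rho,r)$-upper smooth}
if each closed subinterval of $[0,1]$ of length at most $1/r$ has mass at most $\rho$. It is
\emph{$(\alpha,r)$-lower smooth} if each one of length at least $1/r$ has mass at least
$\alpha$.
\end{definition}

The $(\alpha,\rho,r)$-smoothness assumed by \citet{rkr} is the conjunction of the two
conditions. It forces $\alpha\le\rho$.

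\section{Coverage and Regret Through a Single Swap}

We begin by computing the gain from replacing a threshold $v$ by $w$.

\begin{lemma}\label{lem:swap}
Let $\cD$ be a distribution on $[0,1]$ with distribution function $F$, and let
$L(a)=\E_{\tau\sim\cD}[p_q(a,\tau)]$. Let $v\in[0,1]$ and $w=v\pm d$ with $d\ge0$. With the
same choice of sign, put $m(s)=|F(v\pm s)-F(v)|$. Then
\begin{equation}\label{eq:knight}
L(v)-L(w)=(v-w)\big(F(v)-q\big)-\int_0^dm(s)\,ds.
\end{equation}
Upper smoothness gives $m(s)\le\rho\lceil rs\rceil$. If $w\in[0,1]$, lower smoothness gives
$m(s)\ge\alpha\lfloor rs\rfloor$ for almost every $s\in[0,d]$.
\end{lemma}

\begin{proof}
The piecewise linear function $a\mapsto p_q(a,\tau)$ has slope $\one[\tau\le a]-q$, so
$L(v)-L(w)=\int_w^v(F(a)-q)\,da$. Adding and subtracting $F(v)$ gives \eqref{eq:knight},
since $F$ is nondecreasing. Next, $m(s)$ is the mass of a half-open interval of length $s$.
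This interval is covered by $\lceil rs\rceil$ closed intervals of length $1/r$ and, unless
$rs$ is an integer, contains $\lfloor rs\rfloor$ disjoint ones.
\end{proof}

The only other ingredient is the area under a staircase. For $y\ge0$ and $k=\lceil y\rceil$,
let
\[
S(y)=\int_0^y\lceil s\rceil\,ds=\sum_{j\ge0}(y-j)_+=ky-\frac{k(k-1)}2.
\]
Then
\begin{equation}\label{eq:stair}
S(y)\le y\max\Big\{1,\ \frac34+\frac y2\Big\}
\qquad\text{and}\qquad
S(y)\le y\max\{1,y\}.
\end{equation}
Indeed, $S(y)=y$ for $y\le1$. For $y>1$ we have $k\ge2$, and completing the square gives both
$S(y)=k(y+\frac12)-\frac{k^2}2\le\frac12(y+\frac12)^2\le y(\frac34+\frac y2)$ and
$S(y)\le ky-\frac{k^2}4\le y^2$.

\begin{theorem}[Swap Regret Implies Coverage]\label{thm:forward}
Suppose that $\Pi_T$ has group conditional swap regret $\gamma$ for $\cG$. If $G\in\cG$ and
$\cD_{G,v}$ is $(\rho,r)$-upper smooth, then
\[
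|\Cov(G,v)-q|\le\max\Big\{\rho,\ \frac\rho2+\frac{\rho r}n\Big\}
+\sqrt{\frac{2\rho r\gamma}{T_{G,v}}}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:swap} to $\cD_{G,v}$, so that the coverage error is $e=|F(v)-q|$.
Define $\delta\ge0$ by $\gamma/T_{G,v}=\rho r\delta^2/2$, and let $d$ be the multiple of
$1/n$ in $(\delta,\delta+1/n]$. Take $w=v-d$ if $F(v)\ge q$, and $w=v+d$ otherwise.

Clipping $w$ to $[0,1]$ puts it in $\cA_n$ and does not increase its loss. The rule that
sends $v$ to this point and fixes all other thresholds has regret at most $\gamma$. Hence,
by \eqref{eq:split} and the lemma,
\[
ed-\frac\rho rS(rd)\le L(v)-L(w)\le\frac{\rho r\delta^2}2.
\]
Divide by $d$, and use \eqref{eq:stair} and $\delta<d\le\delta+1/n$:
\[
e\le\frac{\rho r\delta}2+\rho\max\Big\{1,\ \frac34+\frac{rd}2\Big\}
\le\rho r\delta+\rho\max\Big\{1,\ \frac34+\frac r{2n}\Big\}.
\]
This gives the claim, because $\rho r\delta=\sqrt{2\rho r\gamma/T_{G,v}}$ and
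$\frac34+\frac r{2n}$ is the average of $1$ and $\frac12+\frac rn$.
\end{proof}

\begin{theorem}[Coverage Implies Swap Regret]\label{thm:converse}
Suppose that $\Pi_T$ has multivalid coverage error $\gamma$ for $\cG$. If $G\in\cG$ and
every $\cD_{G,v}$ is $(\alpha,r)$-lower smooth, then for every $\phi:\cA_n\to\cA_n$,
\[
\Reg(G,\phi)\le\frac{T_G\,\gamma\max\{\gamma,\alpha\}}{\alpha r}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:swap} to $\cD_{G,v}$ with $w=\phi(v)$. Since $|F(v)-q|\le\gamma$,
\[
L(v)-L(w)\le\int_0^{d}\big(\gamma-\alpha\lfloor rs\rfloor\big)\,ds
\le\frac1r\sum_{j\ge0}(\gamma-j\alpha)_+
=\frac\alpha rS\Big(\frac\gamma\alpha\Big)
\le\frac{\gamma\max\{\gamma,\alpha\}}{\alpha r},
\]
where the last step is \eqref{eq:stair}. Now sum over $v$ using \eqref{eq:split}.
\end{proof}

These are the two directions of the group conditional equivalence. Taking $G_t\equiv1$
gives the equivalence between swap regret and threshold-calibrated coverage.

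\section{Comparison with the Original Bounds}\label{sec:examples}

The proof is complete, and nothing in it depends on this section. Here we assume full
$(\alpha,\rho,r)$-smoothness and compare our bounds with \eqref{eq:A} and \eqref{eq:B} term
by term. For each of the three terms we give the range in which ours is at least as good,
followed by a counterexample to the printed bound outside that range. In all the examples
the only group is $G_t\equiv1$, the grid parameter $n$ is even, and the learner always
predicts $1/2$.

\paragraph{The Additive Term}
For $n\le2r$, our additive term equals the term $\rho/2+\rho r/n$ of \eqref{eq:A}. For
$n>2r$ it is $\rho$, and no smaller multiple of $\rho$ will do.

\begin{example}\label{ex:atom}
Let $r$ be a multiple of $4$ and let $M$ be a positive integer. For $j=0,\dots,r$, let the
score $j/r$ occur $M$ times if $j$ is even and once if $j$ is odd. A closed subinterval of
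$[0,1]$ of length $1/r$ contains either one of these points or two consecutive ones. The
empirical distribution is therefore smooth with $\alpha=1/T$ and $\rho=(M+1)/T$.

Let $q$ be the fraction of scores strictly below $1/2$. The slope $F-q$ of $L$ is
nonpositive to the left of $1/2$ and positive to the right, so the swap regret is zero. The
coverage error is $M/T=\rho M/(M+1)$. For any even $n>2r$, this exceeds \eqref{eq:A} once
$M$ is large.
\end{example}

\paragraph{The Square-Root Term}
The proof in \citet{rkr} multiplies the distance $1/n+\sqrt{2\gamma/(T_{G,v}\alpha r)}$ by
$\rho r$, but the next display omits this factor from the square root. With the factor
restored, their term is
\[
\rho r\sqrt{\frac{2\gamma}{T_{G,v}\,\alpha r}}
=\sqrt{\frac\rho\alpha}\cdot\sqrt{\frac{2\rho r\gamma}{T_{G,v}}},
\]
which Theorem~\ref{thm:forward} improves by the factor $\sqrt{\rho/\alpha}\ge1$ for all
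parameters. Our term is also at most the printed one whenever $\alpha\rho r^2\le1$. Beyond
that point the printed bound fails, even with $n=r$.

\begin{example}\label{ex:density}
Fix $0<a<1<b$. For a small $\ell>0$, choose a density on $[0,1]$ with values in $[a,b]$ that
equals $b$ on $[\frac12-\ell,\frac12]$. Let $F_0$ be its distribution function, and set
$q=F_0(\frac12-\ell)$. Take $n=r$, $T=r^2$ and $\tau_t=F_0^{-1}((t-\frac12)/T)$. The
empirical mass of every interval is within $1/T$ of its mass under $F_0$. For large $r$,
smoothness thus holds with $\alpha=a/r-1/T$ and $\rho=b/r+1/T$.

Let $\gamma=\max_\phi\Reg(G,\phi)$, and let $r\to\infty$ through even integers. The empirical
distribution function converges uniformly to $F_0$ and the grid becomes dense. So the
coverage error tends to $b\ell$, and
\[
\frac\gamma T\longrightarrow\max_{w\in[0,1]}\int_w^{1/2}\big(F_0(u)-q\big)\,du
=\frac{b\ell^2}2.
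\]
Meanwhile $\alpha\rho r^2\to ab$, and \eqref{eq:A} tends to $\ell\sqrt{b/a}$, which is less
than $b\ell$ whenever $ab>1$. The bound of Theorem~\ref{thm:forward} tends to exactly
$b\ell$, so the constant $2$ under its square root is optimal.
\end{example}

\paragraph{The Converse}
If $\gamma\ge\alpha^2/\rho$, then $\max\{\gamma,\alpha\}\le\gamma\rho/\alpha$, so
Theorem~\ref{thm:converse} implies \eqref{eq:B}. For $\gamma\ge\alpha$ it improves
\eqref{eq:B} by the factor $\rho/\alpha$, and at $\gamma=0$ both bounds vanish. In the
remaining range \eqref{eq:B} fails.

\begin{example}\label{ex:gap}
Use the scores of Example~\ref{ex:atom}, now with $n=r$ and $q=F(1/2)+\gamma$, where
$0<\gamma\le\alpha$. At least two scores exceed $1/2$, so $q<1$. The coverage error is
$\gamma$. No score lies strictly between $1/2$ and $1/2+1/r$, so by \eqref{eq:knight} the
rule that sends $1/2$ to $1/2+1/r$ has regret $T\gamma/r$. This equals the bound of
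Theorem~\ref{thm:converse}, and it exceeds \eqref{eq:B} for every $0<\gamma<\alpha^2/\rho$.
\end{example}

\end{document}
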